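\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Causes}{\mathcal{C}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\rh}{\rho_{\mathrm{h}}}
\newcommand{\rb}{\rho_{\mathrm{b}}}
\newcommand{\rs}{\rho_{\mathrm{s}}}
\newcommand{\ltlf}{\ensuremath{\mathrm{LTL}_f}}

\begin{document}

\title{Exact Sample-Complexity Exponents for Triggering and Avoiding Hidden Temporal Causes in Communicating Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Exponents for Hidden Temporal Causes}
\institute{}
\maketitle

\begin{abstract}
We ask how many episodes an agent needs when a hidden temporal pattern permanently switches the dynamics of its environment.
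Corazza et al.\ introduced this model and proved convergence in the limit, given phase-exclusive markers.
We determine the exponential rate of the minimax sample complexity as the effective horizon $H=1/(1-\gamma)$ grows.
The environment is fixed and finite, its two phases are communicating with optimal average rewards that differ by $\Delta>0$, and its labels determine its rewards.
The cause has at most $n$ automaton states, where $H\ln^4H\ll n\le e^{o(H)}$.
An optimality gap $\eps<\Delta$ then takes $(\Delta/\eps)^{(\kappa+o(1))H}$ episodes if the cause is harmful, or if it is beneficial and some possible label sequence cannot be forced.
The constant $\kappa$ comes from the capacity of the channel from actions to labels, under a reward constraint in the first case and per unit of forgone reward in the second.
Beneficial causes obey a third law if every possible transition of the first phase can be forced, and this exponent can stay bounded as $\eps\to0$.
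One learner attains all three rates without markers or knowledge of the dynamics, though not with efficient computation.
No learner improves on them, even if it knows the dynamics and observes the phase.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Some systems change their behavior for good once a particular pattern of events has occurred.
A sequence of treatments may cure a patient, and a sequence of signal changes may congest a road.
Corazza et al.~\cite{tcirl} model such systems as two-phase non-Markovian decision processes.
A hidden formula, the \emph{cause}, reads the labels of the transitions, and the dynamics move from Phase~1 to Phase~2 when it is satisfied.
Their reinforcement learning (RL) method, TCIRL, infers an automaton for the cause and converges almost surely to an optimal policy.
It relies on \emph{markers}, events that an expert has declared possible in only one phase.

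This guarantee does not say how long learning takes, or whether markers shorten it.
It also does not distinguish a cause that should be triggered from one that should be avoided.
Some exponential cost is unavoidable, since a cause can be a password.
But the environment limits which passwords matter.
A password matters only if an agent that knows it can produce it despite noise, and only if the phase change repays the reward lost along the way.

We determine the exact cost of these passwords on the exponential scale.
Fix a finite environment with two communicating phases, whose labels determine its rewards.
Let $g_1\ne g_2$ be the optimal average rewards of the phases, and let $\Delta=|g_1-g_2|$.
Let $C(r)$ be the number of nats per step that an agent in Phase~1 can transmit through the labels while earning average reward at least $r$.
Consider all causes with at most $n$ automaton states, where $n$ is somewhat larger than the effective horizon $H=1/(1-\gamma)$ but subexponential in it.
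As $H\to\infty$, the minimax number of episodes for an optimality gap $\eps\in(0,\Delta)$ is $e^{(\rho(\eps)+o(1))H}$, where $\rho$ is one of
\begin{align}
\rh(\eps)&=C(g_2)\,\ln\frac{\Delta}{\eps} && \text{(harmful)},\label{eq:rh}\\
\rb(\eps)&=\sup_{0\le r\le g_1}\frac{\Delta\,C(r)}{g_2-r}\;\ln\frac{\Delta}{\eps} && \text{(beneficial, noisy)},\label{eq:rb}\\
\rs(\eps)&=\int_{\eps/\Delta}^{1}\ \sup_{0\le r\le g_1}\frac{\Delta\,C(r)}{\Delta z+g_1-r}\,dz && \text{(beneficial, steerable)}.\label{eq:rs}
\end{align}
An environment is noisy if some possible label sequence cannot be forced in Phase~1, and steerable if every possible Phase~1 transition can be.
When the cause may read entire transitions, these cases are exhaustive.

The difference between \eqref{eq:rb} and \eqref{eq:rs} is not a difference in capacity.
A cause that reads a random event can run a lottery: it can fire with a small probability for any agent that is paying the price of entering a password.
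The lottery refunds that price, so much longer passwords become worth knowing.
In a two-state example, adding one fair coin to the labels changes the exponent from at most $2$ to about $0.48\ln(\Delta/\eps)$.
Our upper bound shows that no cause does worse than these lotteries.
It treats the choice between pursuing the cause and giving up as a rent-or-buy problem.

Under the conditions above, the paper contributes the following:
\begin{enumerate}
\item A single learner that attains \eqref{eq:rh}--\eqref{eq:rs} without markers and without knowing either kernel (Theorem~\ref{thm:upper}).
\item Matching lower bounds for learners that know both kernels and observe the phase (Theorem~\ref{thm:lower}). Markers therefore do not change the exponent.
\item A comparison of the two effects: for the same Phase~1 and the same $\Delta$, the exponent for avoiding a cause is at least that for triggering one (Corollary~\ref{cor:compare}).
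\end{enumerate}

\section{Related Work}
\label{sec:related}

We first review guarantees for hidden automata, then exponential bounds in planning, and finally the tools that our proofs borrow.

\subsection{Guarantees for Hidden Automata}

TCIRL~\cite{tcirl} and its predecessor for reward machines~\cite{jirp} converge in the limit.
Two-phase processes are regular decision processes~\cite{rdp}, for which finite-sample bounds are known online~\cite{ronca21,ronca22} and offline~\cite{cipollone,deb}.
Those bounds depend on how easily the hidden states are reached or told apart.
Such parameters are properties of the unknown automaton and can be exponentially small.
Bounds for general history-dependent environments avoid them but grow linearly with the number of candidate models~\cite{lattimore}, which here can be exponential in $n\ln n$.
Our rates assume neither reachability nor distinguishability of the automaton states, and they depend only on the environment.

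\subsection{Exponential Bounds in Planning}

Trajectory trees evaluate a class of history-dependent policies at a cost exponential in the horizon~\cite{kmn}.
For deterministic systems with arbitrary rewards on an action tree, the optimal gap after $K$ queries is of order $K^{-\ln(1/\gamma)/\ln|A|}$~\cite{hren}, and Bubeck and Munos~\cite{olop} treat stochastic rewards.
These are the closest earlier power laws that we know of.
In our problem, the base environment and its rewards are fixed, and the adversary controls only one irreversible switch.
The constant $\ln|A|$ is replaced by a quantity that depends on the noise, the rewards and the sign of the effect, and in case~\eqref{eq:rs} the power law itself can fail.

\subsection{Information and Stopping}

The capacity of the channel from actions to observations is known in RL as empowerment~\cite{klyubin}.
It has been combined with rewards~\cite{leibfried}, and capacity-achieving distributions have been justified as starting points for adapting to unknown rewards~\cite{eysenbach}.
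Wu, Chen and G\"und\"uz~\cite{wu} characterize the trade-off between reward and communication rate when a receiver observes the states.
Our function $C$ is its analogue for labels, and the ratio in \eqref{eq:rb} is a capacity per unit cost in the sense of Verd\'u~\cite{verdu}.

Several ingredients of the proofs are standard.
These are random coding~\cite{gallager}, covering a distribution at a cost exponential in a divergence~\cite{hanverdu,diaconis}, and pessimistic planning over a likelihood-based confidence set~\cite{uehara}.
The stopping rule of Section~\ref{sec:reference} adapts the randomized rent-or-buy strategy of Karlin et al.~\cite{karlin}.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of Corazza et al.~\cite{tcirl}, and separate the environment from the cause so that one can be fixed while the other varies.

\begin{definition}[Environment and Cause]
An environment consists of finite sets $S$ of states and $A$ of actions, kernels $P_1$ and $P_2$, an initial distribution $\mu$, a reward $R\colon S\times A\times S\to[0,1]$, and a labeling $L\colon S\times A\times S\to\Sigma$, where $\Sigma=2^{\mathsf{AP}}$ is finite.
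A cause is a language $\varphi\subseteq\Sigma^*$ that is definable in \ltlf~\cite{ltlf} and closed under extension.
It has \emph{fired} once the labels so far form a word of $\varphi$.
A transition is drawn from $P_2$ if the cause has fired and from $P_1$ otherwise.
\end{definition}

Let $\Causes$ be the set of causes recognized by a deterministic finite automaton (DFA) with at most $n$ states.
Counting transition tables gives $|\Causes|\le 2^n n^{n|\Sigma|}$.
Policies may be randomized and may depend on the history.
The value of a policy $\pi$ under $\varphi$ is
\[
V_\varphi(\pi)=(1-\gamma)\,\E\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\in[0,1],
\]
and $V^*_\varphi$ is the optimal value.

A \emph{learner} runs $K$ episodes, choosing their actions and their finite lengths adaptively, and returns a policy $\hat\pi$.
Its \emph{gap} is
\[
\max_{\varphi\in\Causes}\ \E\bigl[V^*_\varphi-V_\varphi(\hat\pi)\bigr].
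\]
A \emph{blind} learner is given only $S,A,R,L,\gamma,n$ and $K$, and observes the states.
An \emph{informed} learner also knows $P_1,P_2$ and $\mu$, and is told the phase at every step.
An informed learner can simulate any learner that uses markers.

Throughout, the environment is fixed and $H=1/(1-\gamma)\to\infty$.
All $o(1)$ terms are uniform over causes, and logarithms are natural.

\begin{assumption}[Communicating Phases]
\label{asm:comm}
Under each of $P_1$ and $P_2$, every state can be reached from every other state.
The optimal average rewards $g_1$ and $g_2$ of the two kernels differ.
\end{assumption}

The phase change is \emph{harmful} if $g_2<g_1$ and \emph{beneficial} otherwise.
We write $g=\min(g_1,g_2)$ and $\Delta=|g_1-g_2|$.
Under $P_1$, there is a constant $D$ such that any state can be reached from any other in expected time at most $D$, and hence within $d$ steps with probability at least $1-D/d$.
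For a communicating kernel, the optimality equation
\begin{equation}
\label{eq:bias}
g_i+v_i(s)=\max_{a}\sum_{s'}P_i(s'\mid s,a)\bigl(R(s,a,s')+v_i(s')\bigr)
\end{equation}
has a solution $v_i$~\cite[Chapters 8 and 9]{puterman}.
Let $\pi_i$ be a deterministic stationary policy that attains the maximum, and let $B$ bound $\max v_i-\min v_i$ for $i=1,2$.
Summing \eqref{eq:bias} shows that, under $P_i$, every policy earns at most $g_it+B$ in $t$ steps in expectation, and $\pi_i$ earns at least $g_it-B$.
From a maximizer of $v_i$, it earns at least $g_it$.

\begin{assumption}[Labels Determine Rewards]
\label{asm:reward}
The reward $R(s,a,s')$ is a function of the label $L(s,a,s')$.
\end{assumption}

This assumption says that a cause may read the rewards.
Any environment satisfies it after adding one proposition for each reward value, which enlarges the class of causes.

\begin{definition}[Noisy and Steerable Environments]
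An environment is \emph{noisy} if, under $P_1$, some label word has positive probability for some start state and policy, but has probability $1$ for none.
It is \emph{steerable} if, under $P_1$, every pair of a label and a next state that is possible in a state $s$ is produced with probability $1$ by some action in $s$.
\end{definition}

If $P_1$ is deterministic, the environment is steerable.
Suppose that the next state is a function of the label.
Then an environment that is not steerable is noisy.
Indeed, some label $\sigma$ is possible but cannot be forced in some state $s$.
If $\sigma'$ labels a possible transition into $s$, then $\sigma'\sigma$ is possible and cannot be forced from any state.

The next lemma shows that $\Delta$ is the most that knowledge of the cause can be worth.

\begin{lemma}[Range of Values]
\label{lem:values}
Under Assumption~\ref{asm:comm}, the following hold from every history.
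\begin{enumerate}
\item If all further transitions follow $P_i$, the optimal value and the value of $\pi_i$ are $g_i+o(1)$.
\item Under every cause, the optimal value is at most $g+\Delta+o(1)$.
\item There is a \emph{fallback policy} with value at least $g-o(1)$ under every cause.
\end{enumerate}
\end{lemma}

\begin{proof}
If $G_t$ is the total reward of the first $t$ steps, the value equals $(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\E G_t$.
A bound of the form $at\pm b$ on $\E G_t$ thus gives the bound $a\pm b/H$ on the value, which proves the first claim.
Using \eqref{eq:bias} for Phase~1 until the cause fires and for Phase~2 afterwards gives $\E G_t\le(g+\Delta)t+2B$, which proves the second.

The fallback policy plays $\pi_1$ until the first time that $G_t<g_1t-H^{3/4}$, and plays $\pi_2$ from then on.
Under $P_1$ and $\pi_1$, the process $G_t-g_1t$ is within $B$ of a martingale with bounded increments.
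By Azuma's inequality, the probability $\delta$ of switching within $H^{5/4}$ steps while the cause has not fired is $o(1)$.
Up to the switch we have $G_t\ge g_1t-H^{3/4}-1$.
Hence $\E G_t\ge(g-\delta)t-H^{3/4}-1-B$ for all $t\le H^{5/4}$.
The terms with $t>H^{5/4}$ affect the value by $o(1)$.
\qed
\end{proof}

\section{Method}
\label{sec:method}

The learner explores with capacity-achieving behavior, keeps the causes that fit its data, and plans against the worst of them.
We first define the capacity and rewrite the three rates in a common form.
We then describe the exploration, the replacement for markers, and the training procedure.
Finally, we construct a near-optimal policy whose value the data can certify.
Assumption~\ref{asm:comm} holds throughout this section.

\subsection{Capacity and Rates}
\label{sec:capacity}

A \emph{plan} of length $\ell$ assigns an action to every history with fewer than $\ell$ steps.
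Let $\mathcal U_\ell$ be the finite set of these plans.
Running a plan $u$ from a state $s$ under $P_1$ produces an \emph{outcome}, which consists of the $\ell$ labels and the final state.
Let $W(\cdot\mid s,u)$ be the law of the outcome and $r(s,u)$ the expected reward per step.

\begin{definition}[Capacity]
For $0\le r\le g_1$, let
\[
C_\ell(r)=\frac1\ell\max\bigl\{I(U;Y\mid S_0):\ \E\,r(S_0,U)\ge r\bigr\},
\qquad C(r)=\inf_{\ell\ge1}C_\ell(r).
\]
The maximum is over all joint laws of a state $S_0$ and a plan $U\in\mathcal U_\ell$, the outcome is $Y\sim W(\cdot\mid S_0,U)$, and $I$ is mutual information.
\end{definition}

The constraint is met by starting $\pi_1$ at a maximizer of $v_1$.
Also, $0\le C(r)\le C_1(r)\le\ln|A|$.
We write $\Ent$ for Shannon entropy.

\begin{lemma}[Shape of the Capacity]
\label{lem:capacity}
The function $C$ is concave and nonincreasing, and $C_{m\ell}\le C_\ell$ for all $m,\ell\ge1$.
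\end{lemma}

\begin{proof}
In $I(U;Y\mid S_0)=\Ent(Y\mid S_0)-\Ent(Y\mid S_0,U)$, the first term is concave and the second is linear in the law of $(S_0,U)$.
So each $C_\ell$ is concave and nonincreasing, and so is their infimum.

Split a run of a random plan $U$ of length $m\ell$ into $m$ blocks.
Let block $j$ start in $S_j$ and have outcome $Y_j$, and let $U_j\in\mathcal U_\ell$ be the plan that $U$ prescribes for it after the history so far.
The variable $Z_j=(S_0,Y_0,\dots,Y_{j-1})$ determines $S_j$.
Given $(S_j,U_j)$, the outcome $Y_j$ is independent of $U$ and of the past.
Therefore
\[
I(U;Y\mid S_0)\le\sum_{j}I(U;Y_j\mid Z_j)\le\sum_j\bigl(\Ent(Y_j\mid S_j)-\Ent(Y_j\mid S_j,U_j)\bigr).
\]
The average of the laws of the pairs $(S_j,U_j)$ meets the same reward constraint as $(S_0,U)$.
By concavity, the last sum is at most $m\ell\,C_\ell(r)$.
\qed
\end{proof}

When labels reveal the states, $C$ is the value of a finite concave program.
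The formula is essentially that of Wu et al.~\cite{wu}, and we include a proof for our definition.

\begin{proposition}[One-Step Formula]
\label{prop:single}
If the next state is a function of the label, then $C(r)$ is the maximum of $I(a;\sigma\mid s)$ over the stationary distributions of $(s,a)$ under $P_1$ with expected reward at least $r$.
Here $\sigma$ is the label of the transition from $(s,a)$.
\end{proposition}

\begin{proof}
The labels and $S_0$ determine all states, and together with $U$ they determine all actions.
Hence
\[
I(U;Y\mid S_0)=\sum_{t<\ell}\bigl(\Ent(\sigma_t\mid S_0,\sigma_{<t})-\Ent(\sigma_t\mid s_t,a_t)\bigr)\le\sum_{t<\ell}I(a_t;\sigma_t\mid s_t).
\]
The time average of the laws of $(s_t,a_t)$ is stationary up to an error of $1/\ell$.
Concavity and compactness give the upper bound as $\ell\to\infty$.
Conversely, take a stationary law $\nu$, draw $S_0$ from its state marginal, and let $U$ draw an independent action from $\nu(\cdot\mid s)$ for every history ending in $s$.
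Then equality holds above for every $\ell$.
\qed
\end{proof}

We now measure a reward level $r$ by $x=(r-g)/\Delta$ and write $\Gamma(x)=C(g+\Delta x)$.
The domain $X$ of $\Gamma$ is $[-g/\Delta,1]$ in the harmful case and $[-g/\Delta,0]$ in the beneficial case.

In the harmful case, there is a $\theta\in[0,1]$ with
\begin{equation}
\label{eq:theta}
\Gamma(x)\le\Gamma(0)(1-\theta x)\qquad\text{for all }x\in X.
\end{equation}
To see this, note that Lemma~\ref{lem:capacity} gives a supporting line $\Gamma(x)\le\Gamma(0)-ax$ with $a\ge0$, where $a=0$ works if $g=0$.
Since $\Gamma(1)\ge0$, we have $a\le\Gamma(0)$.

For $z\in(0,1]$, define $\lambda(z)$ and $F(z)$ in three cases.
Case (h) applies to harmful changes, and cases (b) and (s) to beneficial ones.
\begin{center}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Rate $\rho^*$ & $\lambda(z)$ & $F(z)$\\
\midrule
(h) & $\rh$ & $\Gamma(0)/z$ & $\theta z$\\
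(b) & $\rb$ & $\sup_{x\in X}\Gamma(x)/(z-zx)$ & $z$\\
(s) & $\rs$ & $\sup_{x\in X}\Gamma(x)/(z-x)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In each case $\lambda$ is nonincreasing, $F$ is nondecreasing, and \eqref{eq:rh}--\eqref{eq:rs} become
\[
\rho^*(\eps)=\int_{\eps/\Delta}^1\lambda(z)\,dz.
\]
The definitions and \eqref{eq:theta} give, for all $x\in X$ and $z\in(0,1]$,
\begin{equation}
\label{eq:key}
0\le z-F(z)x\le1+1/\Delta,\qquad \Gamma(x)\le\lambda(z)\bigl(z-F(z)x\bigr).
\end{equation}

\subsection{Exploration}
\label{sec:exploration}

A single distribution over plans can imitate every plan, at a cost set by the reward of the imitated plan.

\begin{lemma}[Universal Exploration]
\label{lem:explore}
For every $\eta>0$ there are a length $\ell$ and rational distributions $p_s$ on $\mathcal U_\ell$, one for each state, with the following property.
Let $q_s=\sum_up_s(u)W(\cdot\mid s,u)$.
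Every pair $(s,u)$ has a level $x=x(s,u)\in X$ such that
\[
0\le r(s,u)-(g+\Delta x)\le2\eta,\qquad \KL\bigl(W(\cdot\mid s,u)\,\|\,q_s\bigr)\le\ell\bigl(\Gamma(x)+2\eta\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of multiples of $\eta$ in $[0,g_1]$.
By Lemma~\ref{lem:capacity}, passing to a large common multiple gives an $\ell$ with $C_\ell\le C+\eta$ on $\mathcal G$, $B\le\eta\ell$ and $\ln(2|\mathcal G|)\le\eta\ell$.
Define $x(s,u)$ by letting $g+\Delta x$ be the largest point of $\mathcal G$ that is at most $r(s,u)$.
The first claim follows from $r(s,u)\le g_1+B/\ell$.

For fixed $s$, the plans of level $x$ are the inputs of a channel with capacity at most $\ell\,C_\ell(g+\Delta x)$.
In a finite channel, the divergence of every input's output law from the capacity-achieving output law is at most the capacity~\cite[Theorem 4.5.1]{gallager}.
Mix the capacity-achieving input laws of the at most $|\mathcal G|$ levels uniformly, and let $p_s$ be a rational distribution that is pointwise at least half of this mixture.
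This increases each divergence by at most $\ln(2|\mathcal G|)$.
\qed
\end{proof}

Fix $\eta\in(0,1)$ and let $N=\lceil H\ln(1/\eta)/\ell\rceil$, so that $\gamma^{N\ell}\le\eta$.
An \emph{exploration episode} has $N$ blocks of $\ell$ steps.
It draws $j$ uniformly from $\{0,\dots,N-1\}$.
In each block before block $j$, it runs a fresh plan from $p_s$, where $s$ is the first state of the block.
In block $j$ it runs a uniformly random plan, and afterwards it follows $\pi_2$.

\subsection{Evidence Without Markers}
\label{sec:evidence}

Call a pair $(s,a)$ \emph{revealing} if $P_1(\cdot\mid s,a)\ne P_2(\cdot\mid s,a)$.
There are positive rational weights $\omega(s,a,s')$ and a constant $\alpha>0$ such that $\omega=1$ at all other pairs, while every revealing pair satisfies
\begin{equation}
\label{eq:weights}
\sum_{s'}P_1(s'\mid s,a)\,\omega(s,a,s')\le1-\alpha,\qquad
\sum_{s'}\frac{P_2(s'\mid s,a)}{\omega(s,a,s')}\le1-\alpha.
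\end{equation}
Indeed, for $\omega=\sqrt{(P_2+\delta)/(P_1+\delta)}$, both sums tend to $\sum_{s'}\sqrt{P_1P_2}<1$ as $\delta\to0$, and a close rational approximation preserves this.

The \emph{weight} $\Omega(\psi)$ of a candidate cause $\psi$ is the product of $\omega(s,a,s')$ over all recorded steps that $\psi$ places in Phase~2.
Let $\varphi$ be the true cause.
A \emph{disagreement} with $\psi$ is a step at a revealing pair to which $\varphi$ and $\psi$ assign different phases.
Runs of one policy under $\varphi$ and under $\psi$ can be coupled to coincide until the first disagreement.
Let $d(\psi)$ be the probability that an exploration episode contains one.

\begin{lemma}[Confidence Set]
\label{lem:confidence}
After $K'$ exploration episodes, let
\[
\mathcal V=\Bigl\{\psi\in\Causes:\ H|\Causes|\cdot\Omega(\psi)\ge\max_{\psi'\in\Causes}\Omega(\psi')\Bigr\}.
\]
With probability at least $1-1/H$, we have $\varphi\in\mathcal V$, and every $\psi\in\mathcal V$ satisfies $d(\psi)\le2\ln(H|\Causes|)/(\alpha K')$.
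\end{lemma}

\begin{proof}
A step contributes the factor $1$ to $\Omega(\psi)/\Omega(\varphi)$ unless it is a disagreement.
In that case its factor has conditional mean at most $1-\alpha$ by \eqref{eq:weights}.
Conditioning on the first disagreement shows that one episode contributes a factor with mean at most $1-\alpha d(\psi)$.
By Markov's inequality and a union bound, with probability at least $1-1/H$, every $\psi$ satisfies
\[
\Omega(\psi)/\Omega(\varphi)\le H|\Causes|\,e^{-\alpha d(\psi)K'}.
\]
This gives $\varphi\in\mathcal V$.
For $\psi\in\mathcal V$, the left side is at least $1/(H|\Causes|)$, which gives the bound on $d(\psi)$.
\qed
\end{proof}

\subsection{Training Procedure}
\label{sec:training}

A \emph{configuration} lists $\ell$, $N$, the distributions $p_s$, the policy $\pi_2$, the weights $\omega$, and rational estimates of $P_1$, $P_2$ and $\mu$.
It is \emph{correct} for $\eta$ if its entries are as constructed above and its estimates are accurate to $H^{-2}$.
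For fixed $\eta$, some correct configuration can be written with $O(\ln H)$ bits.
A blind learner can therefore afford to try all short configurations, as in Algorithm~\ref{alg:learner}.

\begin{algorithm}[tbp]
\caption{A blind learner}
\label{alg:learner}
\begin{algorithmic}[1]
\State \textbf{Input:} $S,A,R,L,\gamma,n$, episode budget $K$
\For{every configuration of at most $\sqrt H$ bits with $N\ell\le H\ln H$}
\State Run $K'=\lfloor K/2^{\sqrt H+2}\rfloor$ exploration episodes
\State Compute the set $\mathcal V$ of Lemma~\ref{lem:confidence}
\State Let $\hat V_\psi$ be the value over $N\ell$ steps under $\psi$ and the estimated dynamics
\State Find a randomized policy $\pi$ that maximizes $\min_{\psi\in\mathcal V}\hat V_\psi(\pi)$ \label{line:plan}
\State Estimate the value of $\pi$ from $\lceil H\rceil$ episodes of length $\lceil H\ln H\rceil$
\EndFor
\State \textbf{Return:} the policy with the largest estimate
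\end{algorithmic}
\end{algorithm}

Line~\ref{line:plan} solves a finite zero-sum game.
If $K=\lceil e^{\rho H}\rceil$ with $\rho>0$, the algorithm stays within its budget for large $H$, and $K'=e^{(\rho-o(1))H}$.

\subsection{A Policy That the Data Can Certify}
\label{sec:reference}

An optimal policy may send more information through the labels than exploration can reproduce.
We therefore compare the learner with a \emph{reference policy}, which imitates an optimal policy and gives up at a random time.
It appears only in the analysis.

Fix $\eps\in(0,\Delta)$, the true cause $\varphi$, and one of the three cases.
In case (s), assume also that the environment is steerable and satisfies Assumption~\ref{asm:reward}.
Let $\pi^*$ be an optimal policy that is a deterministic function of the base state and the state of a DFA for $\varphi$.
In case (s), choose it so that, until the cause fires, each of its actions determines the label and the next state.
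This is possible because the value of an action is an average over such pairs, and the best of them can be forced.

Consider the run of $\pi^*$ in which every transition is drawn from $P_1$, and couple it with the true run so that both agree until the cause fires.
In block $i$ of this \emph{Phase~1 run}, let $\bar s_i$ be the first state, $u_i$ the plan prescribed by $\pi^*$, $Y_i$ the outcome, and $x_i=x(\bar s_i,u_i)$.
The \emph{record} $y_i=(\bar s_0,Y_0,\dots,Y_{i-1})$ determines $\bar s_i$, $u_i$ and all earlier labels.
Let $T\le\infty$ be the least $i$ such that the cause has fired at the start of block $i$.

With $\beta=\gamma^\ell$, define a \emph{budget} by
\begin{equation}
\label{eq:budget}
z_0=\eps/\Delta,\qquad \beta z_{i+1}=z_i-(1-\beta)F(z_i)x_i\quad(i<J),
\end{equation}
where $J$ is the least $i$ with $z_i\ge1$ or $i=N$.
The budget is the loss that we can still afford, relative to the stake $\Delta\beta^i$ that remains.
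Once it reaches $1$, we can afford to give up.

Equation~\eqref{eq:budget} reads $z_{i+1}-z_i=\frac{1-\beta}{\beta}(z_i-F(z_i)x_i)$.
By \eqref{eq:key}, the budget is nondecreasing and its steps are $O(1/H)$.
Since $\ell\beta/(1-\beta)\le H$, and $\lambda$ is monotone and bounded on $[z_0,1]$, the second part of \eqref{eq:key} gives, on every run,
\begin{equation}
\label{eq:info}
\ell\sum_{i<J}\Gamma(x_i)\le H\sum_{i<J}\lambda(z_i)(z_{i+1}-z_i)\le H\bigl(\rho^*(\eps)+o(1)\bigr).
\end{equation}

Put $F_{-1}=0$, $F_i=F(z_i)$ for $i<J$, and $F_J=1$.
There is one exception.
In case (s), the initial state determines whether $T\le J$, and on this event we put $F_i=0$ for $i<J$, leaving the budget unchanged.
In all cases, $F_i$ is nondecreasing in $i$ and known at the start of block $i$.

The reference policy $\pi^\circ$ draws $\xi$ uniformly from $(0,1]$ and proceeds block by block.
At the start of block $i$, if the labels so far belong to $\varphi$, it switches to $\pi_2$ forever.
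Otherwise, if $\xi\le F_i$, it \emph{quits} and switches to the fallback policy forever.
Otherwise, it runs $u_i$.

\begin{lemma}[Value of the Reference Policy]
\label{lem:reference}
Let $\tilde V$ be the value of $\pi^\circ$ under $\varphi$ when every reward after quitting is replaced by $g$.
Then $V^*_\varphi-\tilde V\le\eps+3\eta+o(1)$.
\end{lemma}

\begin{proof}
Let $M=\min(T,J)$.
Among the blocks $i<M$, the true run differs from the Phase~1 run in at most one.
Block $i$ has total discount weight $(1-\beta)\beta^i$, and the weights of its steps differ by a factor $1+O(1/H)$.
So, with total error $o(1)$, we may count block $i<M$ as earning $(1-\beta)\beta^i\,r(\bar s_i,u_i)$.

Let $\zeta=(g_2-g)/\Delta\in\{0,1\}$ if $T\le J$, and $\zeta=1$ otherwise.
Lemmas~\ref{lem:values} and~\ref{lem:explore} give $V^*_\varphi\le g+\Delta\,\E Z^*+2\eta+o(1)$, where
\[
Z^*=(1-\beta)\sum_{i<M}\beta^ix_i+\beta^M\zeta.
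\]
Couple $\pi^\circ$ with this run and average over $\xi$.
It plays block $i<M$ with probability $1-F_i$.
If $T\le J$, it switches to $\pi_2$ with probability $1-F_{M-1}$.
Hence $\tilde V\ge g+\Delta\,\E Z^\circ-o(1)$, where
\[
Z^\circ=(1-\beta)\sum_{i<M}\beta^i(1-F_i)x_i+\beta^M(1-F_{M-1})\,\zeta\,\mathbf 1[T\le J].
\]

We show that $Z^*-Z^\circ\le z_0+\eta$ on every run.
On the exceptional event of case (s), the difference is $0$.
Otherwise, \eqref{eq:budget} telescopes to
\[
(1-\beta)\sum_{i<M}\beta^iF_ix_i=z_0-\beta^Mz_M.
\]
If $T\le J$, we are in case (h) or (b), where $F(z)\le z$.
The difference is then at most $z_0+\beta^M(F_{M-1}-z_M)\le z_0$.
If $T>J$, the difference is $z_0+\beta^J(1-z_J)$, and either $z_J\ge1$ or $\beta^J=\beta^N\le\eta$.
Since $\Delta z_0=\eps$ and $\Delta\le1$, the claim follows.
\qed
\end{proof}

\begin{lemma}[Coverage of the Reference Policy]
\label{lem:coverage}
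Let $\eta'=2\eta\ln(1/\eta)+2\eta$ and $\Lambda=e^{(\rho^*(\eps)+\eta')H}$.
For every cause $\psi$, the probability under $\varphi$ that $\pi^\circ$ meets a disagreement with $\psi$ within $N\ell$ steps and before quitting is at most
\[
\Lambda\,N\,|\mathcal U_\ell|\,d(\psi)+o(1).
\]
\end{lemma}

\begin{proof}
For a record $y$ with $j$ outcomes, let
\[
P(y)=\mu(\bar s_0)\prod_{i<j}W(Y_i\mid\bar s_i,u_i),\qquad Q(y)=\mu(\bar s_0)\prod_{i<j}q_{\bar s_i}(Y_i).
\]
In the Phase~1 run, $\ln(P(y_j)/Q(y_j))$ is a sum of $j$ bounded terms.
By Lemma~\ref{lem:explore}, term $i$ has conditional mean at most $\ell(\Gamma(x_i)+2\eta)$.
For $j\le J$, these means sum to at most $H(\rho^*(\eps)+2\eta\ln(1/\eta)+o(1))$ by \eqref{eq:info}.
There are $O(H)$ terms, so Azuma's inequality shows that, with probability $1-o(1)$,
\begin{equation}
\label{eq:ratio}
P(y_j)\le\Lambda\,Q(y_j)\qquad\text{for all }j\le J.
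\end{equation}

Suppose that the event of the lemma occurs.
Let $j$ be the block of the first disagreement or $\max(T-1,0)$, whichever is smaller.
Then $j<J$, and all steps before block $j$ are in Phase~1.
From block $j$ until the disagreement, $\pi^\circ$ runs one plan determined by $y_j$ and then follows $\pi_2$.
This plan is $u_j$, except that it is the plan of $\pi_2$ if $T=0$.

Let $f(y)$ be the probability that this continuation from a record $y$ meets a disagreement before step $N\ell$.
It depends on the past only through $y$, because $y$ determines the current state and all labels.
For a record whose steps are all in Phase~1, $P(y)$ is its probability under $\pi^*$, and its probability under $\pi^\circ$ without quitting is no larger.
By \eqref{eq:ratio}, the event of the lemma has probability at most
\[
o(1)+\Lambda\sum_{j<N}\sum_{y}Q(y)f(y),
\]
where the inner sum is over such records with $j$ outcomes.
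An exploration episode selects $j$ with probability $1/N$, then produces $y$ with probability $Q(y)$, and then selects the required plan with probability $1/|\mathcal U_\ell|$.
The double sum is therefore at most $N|\mathcal U_\ell|\,d(\psi)$.
\qed
\end{proof}

\subsection{Guarantee for the Learner}

\begin{theorem}[Upper Bound]
\label{thm:upper}
Suppose that Assumption~\ref{asm:comm} holds and $\ln n=o(H)$.
Let $\rho^*=\rh$ for a harmful change and $\rho^*=\rb$ for a beneficial one.
For a beneficial change in a steerable environment that satisfies Assumption~\ref{asm:reward}, one may take $\rho^*=\rs$.
If $\eps\in(0,\Delta)$ and $\rho>\rho^*(\eps)$, then Algorithm~\ref{alg:learner} with $K=\lceil e^{\rho H}\rceil$ has gap at most $\eps+o(1)$.
\end{theorem}

\begin{proof}
Take $\eta$ so small that $\rho^*(\eps)+\eta'<\rho$.
For large $H$, the algorithm tries a configuration that is correct for $\eta$.
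Consider that iteration, on the event of Lemma~\ref{lem:confidence}.
Since $\ln|\Causes|\le e^{o(H)}$, every $\psi\in\mathcal V$ has $d(\psi)\le e^{-(\rho-o(1))H}$.
The bound of Lemma~\ref{lem:coverage} is then $o(1)$.

Thus, with probability $1-o(1)$, the runs of $\pi^\circ$ under $\varphi$ and under $\psi$ coincide until it quits or reaches step $N\ell$.
After quitting, it earns at least $g-o(1)$ under $\psi$ by Lemma~\ref{lem:values}.
The steps after $N\ell$ have weight at most $\eta$.
Hence $V_\psi(\pi^\circ)\ge\tilde V-\eta-o(1)$ for every $\psi\in\mathcal V$.

The estimated dynamics change the law of $N\ell$ steps by $O(1/H)$ in total variation.
So every policy and cause satisfy $V_\psi-\eta-o(1)\le\hat V_\psi\le V_\psi+o(1)$.
Since $\varphi\in\mathcal V$, the policy $\pi$ of line~\ref{line:plan} satisfies
\[
V_\varphi(\pi)\ge\min_{\psi\in\mathcal V}\hat V_\psi(\pi^\circ)-o(1)\ge\tilde V-2\eta-o(1)\ge V^*_\varphi-\eps-5\eta-o(1),
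\]
where the last step is Lemma~\ref{lem:reference}.

The algorithm compares at most $2^{\sqrt H+1}$ policies on $\lceil H\rceil$ episodes each.
By Hoeffding's inequality, all estimates are accurate to $o(1)$ with probability $1-o(1)$.
The gap is therefore at most $\eps+5\eta+o(1)$.
The algorithm does not depend on $\eta$, so we may let $\eta\to0$.
\qed
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We now build causes on which the rates of Theorem~\ref{thm:upper} are necessary.
They combine a random password, which an agent that knows it can enter despite noise, with a sequence of lotteries.
A cause sees only labels, so both parts must work without knowledge of the base state.

\subsection{Keys and Lotteries}

\begin{lemma}[Keys]
\label{lem:keys}
Under Assumption~\ref{asm:comm}, let $r\in[0,g_1]$ and $\eta>0$.
There are a length $\ell'$, a level $r'\in[r,g_1]$, and a random key with finitely many values, each specifying a policy for $\ell'$ steps and a score $\mathrm{sc}\colon\Sigma^{\ell'}\to\{0,1,2,\dots\}$, such that:
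\begin{enumerate}
\item For every fixed word $w$, we have $\E\,e^{\mathrm{sc}(w)}\le e^{\eta\ell'}$.
\item If the policy of a fresh key is run under $P_1$ from any state, the expected score of its labels is at least $\ell'(C(r)-\eta)$, and its expected total reward is within $\eta\ell'$ of $\ell'r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell'=\ell+d$, with $d$ and $\ell$ chosen below.
The key is a pair $(s,u)$ drawn from a law that attains $C_\ell(r)$.
Let $r'=\min(g_1,\E\,r(s,u))$, and let $\bar q_s$ be the mean of $W(\cdot\mid s,u)$ given $s$.
The policy of the key moves toward $s$.
If it arrives within $d$ steps, it runs $u$ at once.
It fills all other steps with arbitrary actions.

Let $w_\tau$ be the $\ell$ labels of $w$ that follow its first $\tau$ labels.
The score tries every arrival time and every final state:
\[
\mathrm{sc}(w)=\Bigl\lceil\ln\max\Bigl\{1,\ \max_{0\le\tau\le d,\ s'\in S}\frac{W(w_\tau,s'\mid s,u)}{\bar q_s(w_\tau,s')}\Bigr\}\Bigr\rceil,
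\]
with $0/0=0$.
For fixed $w$, each ratio has mean at most $1$ over the key.
Thus $\E\,e^{\mathrm{sc}(w)}\le e\,(1+(d+1)|S|)$.

For every key and start state, the policy arrives with probability at least $1-D/d$.
Given arrival, its expected score is at least $\KL(W(\cdot\mid s,u)\,\|\,\bar q_s)$.
Scores and divergences are nonnegative, so the expected score is at least $(1-D/d)\,\ell\,C_\ell(r)\ge(1-D/d)\,\ell\,C(r)$.
The expected reward is within $d+\ell D/d+B$ of $\ell r'$.
Both claims follow by taking first $d$ and then $\ell$ large.
\qed
\end{proof}

The agent can influence the labels, so it can also influence a lottery that reads them.
We therefore calibrate the best achievable probability of winning.

\begin{lemma}[Lotteries]
\label{lem:lottery}
Under Assumption~\ref{asm:comm}, let the environment be noisy, $p\in[0,1)$ and $\eta>0$.
There is a set of words of one length such that, from every state, the largest probability under $P_1$ of producing a word of the set is within $\eta$ of $p$.
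\end{lemma}

\begin{proof}
Let $w$ be a possible word that cannot be forced, and let $\vartheta<1$ be its largest probability over all start states and policies.
Because $P_1$ is communicating, some possible word $w_k$ contains $k$ disjoint copies of $w$.
Under any policy, $w_k$ occurs at a given position with probability at most $\vartheta^k$.

Let $a_t$ be the largest probability, over start states and policies, that $w_k$ occurs within $t$ steps, with $a_t=0$ for $t\le0$.
Then $0\le a_{t+1}-a_t\le\vartheta^k$, and repeated attempts show that $a_t\to1$.
So some $t$ has $|a_t-p|\le\vartheta^k$.
Take the words of length $t$ that contain $w_k$.
From any state, the agent can first spend up to $d$ steps moving to the best start state.
It then wins with probability at least
\[
(1-D/d)\,a_{t-d}\ge a_t-d\vartheta^k-D/d,
\]
and no policy wins with probability above $a_t$.
Choose $d$ and then $k$ so that $(d+1)\vartheta^k+D/d\le\eta$.
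\qed
\end{proof}

\subsection{Hard Causes}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Suppose that Assumptions~\ref{asm:comm} and~\ref{asm:reward} hold and $n/(H\ln^4H)\to\infty$.
Let $\rho^*=\rh$ for a harmful change and $\rho^*=\rs$ for a beneficial one.
For a beneficial change in a noisy environment, one may take $\rho^*=\rb$.
If $\eps\in(0,\Delta)$ and $0\le\rho<\rho^*(\eps)$, then every informed learner with $K=\lceil e^{\rho H}\rceil$ has gap at least $\eps-o(1)$.
\end{theorem}

\begin{proof}
We run the budget of Section~\ref{sec:reference} backwards to obtain a schedule, turn the schedule into a random cause, and compare that cause with a decoy.

\paragraph{The schedule.}
Fix a small $\delta>0$ and let $b=e^{-\delta}$.
Starting from $z=1$, choose $x\in X$ with $x\le0$ and
\[
\Gamma(x)\ge(1-\delta)\,\lambda(z)\bigl(z-F(z)x\bigr).
\]
Such an $x$ exists by the definition of $\lambda$, and in case (h) we take $x=0$.
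Replace $z$ by $z-(1-b)(z-F(z)x)$, and repeat as long as the result is at least $\eps/\Delta$.
Each step has size between $(1-b)\eps/\Delta$ and $\delta(1+1/\Delta)$.
Number the values in increasing order as $z_0<\dots<z_m=1$, and let $x_j$ be the level chosen at $z_j$.
Then $\eps/\Delta\le z_0\le\eps/\Delta+O(\delta)$.
Since $\delta\ge1-b$,
\[
I_0:=\delta\sum_{j=1}^m\Gamma(x_j)\ge(1-\delta)\sum_{j=1}^m\lambda(z_j)(z_j-z_{j-1}).
\]
The right side tends to $\rho^*(\eps)$ as $\delta\to0$.
Let $p_j=-(1-b)x_j/b$ in case (b), and $p_j=0$ otherwise.
Fix $\delta$ so that $I_0>\rho$ and all $p_j<1$.
Below, $\eta>0$ is small, and the constants in $O(\eta)$ depend only on the environment and this schedule.

\paragraph{The cause.}
Apply Lemma~\ref{lem:keys} with $r=g+\Delta x_j$ to obtain $\ell'_j$ and $r'_j=g+\Delta x'_j$, where $x_j\le x'_j\le1$.
The cause reads $m$ stages.
Stage $j$ consists of as many \emph{groups} as fit into $\delta H$ steps.
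A group consists of $\lceil\ln^2H\rceil$ segments of length $\ell'_j$, and every segment has its own independent key.
If $p_j>0$, the stage ends with the lottery of Lemma~\ref{lem:lottery} for $p_j$.

A group of stage $j$ is \emph{correct} if its total score is at least $\Gamma(x_j)-2\eta$ times its length.
It is \emph{overpaid} if its rewards, each rounded down to a multiple of $\eta$, have average above $r'_j+2\eta$.
By Assumption~\ref{asm:reward}, both properties depend only on the labels.
The verdict is decided by the first of the following events:
\begin{itemize}
\item An overpaid group ends. The verdict is \emph{bad}.
\item A lottery ends and is won. The verdict is \emph{good}.
\item Stage $m$ ends without either event. The verdict is good if all groups were correct, and bad otherwise.
\end{itemize}
In the beneficial case, the cause fires at a good verdict and never fires after a bad one.
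In the harmful case, it fires at a bad verdict and never fires after a good one.
Either way, the system is in Phase~1 until the verdict.
The optimal value is $g+\Delta+o(1)$ after a good verdict and $g+o(1)$ after a bad one.

Call this random cause $\varphi$.
It consists of the extensions of a finite set of words, so it is definable in \ltlf\ and closed under extension.
A DFA for it stores the time, the current segment or lottery word, two counters of range $O(\ln^2H)$, and one bit for correctness so far.
It has $O(H\ln^4H)$ states, so $\varphi\in\Causes$ for large $H$.
The \emph{decoy} $\varphi_0$ is defined in the same way, except that the third event always gives a bad verdict.
It does not depend on the keys.

\paragraph{The keys are valuable.}
Let
\[
a_j=(1-b)x'_j+bp_j,\qquad c_j=\prod_{i<j}b(1-p_i).
\]
An agent that knows the keys runs their policies, plays each lottery optimally, and acts optimally after the verdict.
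Reveal each key at the start of its segment.
By Lemma~\ref{lem:keys} and Azuma's inequality, a group of this agent is incorrect or overpaid with probability $e^{-\Omega(\ln^2H)}$.
So with probability $1-o(1)$, none is.
The discount across one stage tends to $b$.
Summing the rewards of the stages, of the lottery wins and of the final verdict gives
\begin{equation}
\label{eq:knowing}
\E\,V^*_\varphi\ge g+\Delta\Bigl(\sum_{j=1}^mc_ja_j+c_{m+1}\Bigr)-O(\eta)-o(1).
\end{equation}

For the decoy, let $e_m=0$ and $e_{j-1}=\max\{0,\ a_j+b(1-p_j)e_j\}$, so that $0\le e_j\le1$.
We claim that after $j$ stages without an earlier verdict, the optimal value is at most $g+\Delta e_j+O(\eta)+o(1)$.
This holds for $j=m$.
In stage $j$, every group that is not overpaid has average reward at most $r'_j+3\eta$, and one overpaid group has weight $o(1)$.
Measure values relative to $g$ and in units of $\Delta$, up to errors $O(\eta)+o(1)$.
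A run that ends the stage with an overpaid group is worth at most $\max\{0,(1-b)x'_j\}\le e_{j-1}$.
Any other run wins the lottery with conditional probability at most $p_j+\eta$, so it is worth at most $a_j+b(1-p_j)e_j\le e_{j-1}$.
This proves the claim by backward induction.
Unrolling the recursion gives
\begin{equation}
\label{eq:decoy}
V^*_{\varphi_0}\le g+\Delta\max_{0\le i\le m}\sum_{j\le i}c_ja_j+O(\eta)+o(1).
\end{equation}

The coefficients of $\Delta$ in \eqref{eq:knowing} and \eqref{eq:decoy} differ by $c_{m+1}+\min_i\sum_{j>i}c_ja_j$.
In cases (h) and (b), we have $a_j\ge0$ and $z_{j-1}=b(1-p_j)z_j$, so this difference is at least $c_{m+1}=z_0$.
In case (s), we have $a_j\ge(1-b)x_j$ with $x_j\le0$, and $z_{j-1}=bz_j+(1-b)x_j$.
The difference is then at least $b^m+\sum_jb^{j-1}(1-b)x_j=z_0$.
In all cases,
\begin{equation}
\label{eq:advantage}
\E\,V^*_\varphi-V^*_{\varphi_0}\ge\eps-O(\eta)-o(1).
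\end{equation}

\paragraph{The keys are not found.}
Fix a label sequence.
By independence of the keys, Lemma~\ref{lem:keys} and Markov's inequality, the probability that it completes all groups correctly is at most
\[
\exp\bigl(-H(I_0-3\eta m\delta-o(1))\bigr).
\]
Along every sequence that does not, $\varphi$ and $\varphi_0$ assign the same phases.
Run the learner against the decoy, and then run its output policy once.
These $K+1$ label sequences are independent of the keys.
For $\eta$ with $I_0-3\eta m\delta>\rho$, the probability that any of them completes all groups correctly is $o(1)$.
Outside this event, the same random choices produce the same interaction under $\varphi$, including the reported phases.
Hence $\E\,V_\varphi(\hat\pi)\le V^*_{\varphi_0}+o(1)$.

By \eqref{eq:advantage}, the learner loses at least $\eps-O(\eta)-o(1)$ on average over the keys, and therefore for some choice of them.
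Letting $\eta\to0$ completes the proof.
\qed
\end{proof}

\subsection{Exact Rates}

The two bounds meet.

\begin{theorem}[Exact Rates]
\label{thm:exact}
Suppose that Assumptions~\ref{asm:comm} and~\ref{asm:reward} hold, $n/(H\ln^4H)\to\infty$ and $\ln n=o(H)$.
Let $\rho^*$ be $\rh$ for a harmful change, $\rb$ for a beneficial change in a noisy environment, and $\rs$ for a beneficial change in a steerable environment.
For $\eps\in(0,\Delta)$, let $K(\eps)$ be the least number of episodes with which an informed learner has gap at most $\eps$.
Then
\[
\lim_{H\to\infty}\frac{\ln K(\eps)}{H}=\rho^*(\eps),
\]
and the blind learner of Algorithm~\ref{alg:learner} attains this rate.
If the next state is a function of the label, one of the three cases always applies.
\end{theorem}

\begin{proof}
The function $\rho^*$ is continuous.
If $\rho>\rho^*(\eps)$, apply Theorem~\ref{thm:upper} with a slightly smaller $\eps$.
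If $0\le\rho<\rho^*(\eps)$, apply Theorem~\ref{thm:lower} with a slightly larger one.
The last claim was shown in Section~\ref{sec:preliminaries}.
\qed
\end{proof}

In the first two cases, $\rho^*(\eps)=\kappa\ln(\Delta/\eps)$ for a constant $\kappa$.
If $\kappa>0$, the minimax gap after $K=\lceil e^{\rho H}\rceil$ episodes, with $\rho>0$ fixed, is thus $\Delta K^{-(1-\gamma)/\kappa}+o(1)$.

The lower condition on $n$ is necessary up to logarithmic factors.
If $n\ln n=o(H)$, there are only $e^{o(H)}$ causes, and an informed learner can test the optimal policy of each one.
The rate is then $0$.

\begin{corollary}[Avoiding Is at Least as Hard as Triggering]
\label{cor:compare}
Consider a harmful and a beneficial environment that satisfy Assumption~\ref{asm:comm} and have the same $\Delta$ and the same dynamics, labels and rewards in Phase~1.
Then $\rs(\eps)\le\rb(\eps)\le\rh(\eps)$ for all $\eps\in(0,\Delta)$.
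\end{corollary}

\begin{proof}
The first inequality follows from $z-x\ge z-zx$ for $x\le0$ and $z\le1$.
For the second, we need $\Delta\,C(g_1-t)/(\Delta+t)\le C(g_1-\Delta)$ for $0\le t\le g_1$.
For $t\le\Delta$, this follows from monotonicity.
For $t>\Delta$, concavity and $C(g_1)\ge0$ give $C(g_1-t)\le(t/\Delta)\,C(g_1-\Delta)$.
\qed
\end{proof}

\section{Case Study}
\label{sec:case}

A small environment separates all three rates.
Let $S=A=\{0,1\}$.
Action $a$ leads to state $a$ in Phase~1 and to state $1-a$ in Phase~2.
The label records the action and the next state, so every step carries a marker of its phase.
A step into state $a$ under action $a$ earns $1/2$ if $a=0$ and nothing if $a=1$.
Every other step earns $1$ in the beneficial variant and $0$ in the harmful one.
In both variants, $g_1=\Delta=1/2$.

An agent that plays action $1$ in a fraction $t$ of its steps earns $(1-t)/2$.
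By Proposition~\ref{prop:single}, $C((1-t)/2)=h(\min(t,1/2))$, where $h$ is the binary entropy.
The harmful variant has $C(g_2)=C(0)=\ln2$.

The beneficial variant is steerable, with $\lambda(z)=\max_th(t)/(z+t)$.
Since $\max_t(h(t)-\lambda t)=\ln(1+e^{-\lambda})$, the number $\lambda(z)$ is the positive root of
\[
\lambda z=\ln(1+e^{-\lambda}).
\]
This implies $\lambda z\le e^{-\lambda}$, so $\lambda(z)\le1+\ln(1/z)$, and $\rs(\eps)\le2$ for every $\eps$.

Now add to the state and to the label a fair coin that is tossed afresh at every step.
The coin affects neither the rewards nor the rest of the state, and by Proposition~\ref{prop:single} it leaves $C$ unchanged.
But the environment is now noisy.
The constant in \eqref{eq:rb} is the root above at $z=1$, which is $\ln\frac{1+\sqrt5}{2}$.
Table~\ref{tab:case} collects the results.
As $\eps\to0$, the coin multiplies the exponent by an unbounded factor.

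\begin{table}[htbp]
\centering
\caption{The limit of $H^{-1}\ln K(\eps)$ in the case study.}
\label{tab:case}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{@{}ll@{}}
\toprule
Variant & Rate\\
\midrule
Beneficial, without the coin & at most $2$ for every $\eps$\\
Beneficial, with the coin & $\ln\frac{1+\sqrt5}{2}\cdot\ln(\Delta/\eps)\approx0.481\ln(\Delta/\eps)$\\
Harmful, with or without the coin & $\ln2\cdot\ln(\Delta/\eps)\approx0.693\ln(\Delta/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We determined the long-horizon sample-complexity exponent of control with a hidden irreversible cause, for communicating phases, labels that determine rewards, and automata at least slightly larger than the horizon but subexponential in it.
Harmful causes follow one law.
Beneficial causes follow a second law in noisy environments and a third in steerable ones.
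In each case, a learner without markers matches the exponent of a learner that observes the phase.

\paragraph{Limitations and future work.}
The rates are asymptotic and describe the worst cause in a large class, so they do not predict the cost of a particular small cause.
We give no useful bound on the running time of Algorithm~\ref{alg:learner}.
Assumption~\ref{asm:comm} excludes terminal states, which both benchmarks of Corazza et al.\ have.
Without Assumption~\ref{asm:reward}, the upper bounds $\rh$ and $\rb$ still hold, but we do not know the exact rates.
For a beneficial change in an environment that is neither noisy nor steerable, our theorems place the rate only between $\rs$ and $\rb$.
Causes with $n$ proportional to $H$, and systems with several successive phase changes, are natural next cases.

\end{document}
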